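# Optimal Smoothness and Convexity of Axiomatic Gap Functions for Variational and Moving-Set Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The axiomatic gap functions of Aussel, Correa and Marechal are generated by a bivariate function that is far from unique. We ask how smooth and how convex they can be made when this function is chosen once for an operator $T$ on $\mathbb R^n$, $n\ge2$, and must serve all closed convex constraint sets and all constant perturbations of $T$. For $M>0$ and $m<M$, curvature between $m$ and $M$ is achievable if the Lipschitz constant of $I-T/M$ is below $\sqrt{1-m/M}$, and impossible if it is above. For a Lipschitz, strongly monotone operator, the infimum of the condition numbers is therefore $1/(1-q^2)$, where $q$ is the best contraction factor of the forward step. Every uniformly continuous operator has continuously differentiable gap functions. For strongly monotone operators that are uniformly $\alpha$-Hölder at small scales, requiring convexity lowers the best guaranteed Hölder exponent of the gradient from $\alpha$ to $\alpha/(2-\alpha)$. We give applications to quasivariational inequalities and games with linearly moving constraint sets.

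**Keywords** Gap function · Variational inequality · Quasivariational inequality · Condition number · Nash equilibrium

## 1 Introduction

A gap function turns a variational inequality into a minimization problem, and the value of this reformulation depends largely on its smoothness and convexity. Fukushima's regularized gap function [2] is continuously differentiable when the operator $T$ is, and it is convex for strongly monotone affine operators with a small enough regularization [2, 3]. For a merely Lipschitz operator it has in general neither property, and it is studied with nonsmooth tools [4, 5]. The dual gap function is convex, but it is of a different form and may be nonsmooth; see [6, 7] for regularized versions. Smoothness for quasivariational inequalities is studied in [8, 9].

Following Fukushima [10], Aussel, Correa and Marechal [1] replaced the regularized formula by axioms. Any bivariate function $\varphi$ that vanishes on the diagonal, is strictly convex in its second variable, and has $T$ as its diagonal subdifferential generates gap functions. They observed that such a function is not unique [1, Example 2.1] and that its regularity constrains $T$ [1, Proposition 2.3]. This raises the question studied here: *how good is the best $\varphi$?* For a single problem with solution $\bar x$, the function $\|x-\bar x\|^2$ is a perfect but useless merit function. We therefore require $\varphi$ to be chosen before the constraint set and the right-hand side, as in the classical formulas.

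The closest earlier work concerns convex representations of monotone operators. The saddle functions of Krauss [11] and the functions of Fitzpatrick [12] lead to convex gap functions; see [13]. In homogenization theory, Armstrong and Mourrat [14, Theorem 2.9] constructed a uniformly convex $C^{1,1}$ representative of any Lipschitz, strongly monotone map. Its partial conjugate generates smooth, strongly convex gap functions, so qualitative existence in that case is due to them. We go further in two ways.

* We determine, up to its boundary, the set of all achievable curvature bounds for every operator, monotone or not (Theorem 2.1). This gives the optimal condition number and the optimal smoothness constants.
* Below Lipschitz regularity, we show that gap functions can gain one derivative over $T$ (Theorem 3.1), and we find the sharp loss of Hölder exponent caused by convexity (Theorem 3.2).

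Our construction is an insertion argument in the spirit of Ilmanen's lemma [15]. It uses the known fact that convex envelopes preserve upper bounds on second differences [16], as do the extension formulas for $C^{1,1}$ jets in [17]. It relies on global information about $T$, and we make no claim about the cost of evaluating it.

Section 2 treats curvature bounds and Sect. 3 treats non-Lipschitz operators. Section 4 contains error bounds and the applications to linearly moving constraint sets.

## 2 Axiomatic Gap Functions with Prescribed Curvature

We begin with notation. The space $\mathbb R^n$, with $n\ge2$, is Euclidean. The letter $K$ always denotes a nonempty closed convex set, and $P_K$ is the projection onto it. We write $\operatorname{Lip}(U)\in[0,+\infty]$ for the least Lipschitz constant of a map $U$, and $J$ for the rotation of $\mathbb R^2$ by a right angle.

For $T,S:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem $QVI(T,S)$ is to find $\bar x\in S(\bar x)$ and $\bar x^*\in T(\bar x)$ such that
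$$\langle \bar x^*,y-\bar x\rangle\ge0,\qquad \forall y\in S(\bar x).$$
When $S\equiv K$ it is denoted by $VI(T,K)$. The set of fixed points of $S$ is $FP(S)$.

We call $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ a *kernel* of $T$ iff, for every $x$, one has $\varphi(x,x)=0$ and the axioms of [1] hold:

(B1) $\varphi(x,\cdot)$ is strictly convex;

(B2) the subdifferential of $\varphi(x,\cdot)$ at $x$ is $T(x)$.

For $S$ with nonempty convex values and $p\in\mathbb R^n$, set
$$f_{S,p}(x):=\sup_{y\in S(x)}\big\{\langle p,y-x\rangle-\varphi(x,y)\big\}.\tag{1}$$
We write $f_{K,p}$ when $S\equiv K$. By [1, Theorem 2.2], applied to $T-p$, this is a gap function: it is nonnegative on $FP(S)$, and its zeros in $FP(S)$ are the solutions of $QVI(T-p,S)$.

Let $M>0$ and $m<M$. A function $g$ has *curvature in $[m,M]$* on a convex set iff it is finite there and both $g-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-g$ are convex there. On $\mathbb R^n$, such a function has a $\max\{|m|,M\}$-Lipschitz gradient. If $m>0$, it is strongly convex with condition number at most $M/m$. A kernel is *$(m,M)$-regular* iff, for all $K$ and $p$, the function $f_{K,p}$ has curvature in $[m,M]$ on the feasible set $K$.

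Finally, let $E:\mathbb R^n\to\mathbb R$ satisfy $E(0)=0$, and write $x_\lambda=(1-\lambda)x_0+\lambda x_1$ for $\lambda\in[0,1]$. A function $g$ is *$E$-convex* iff, for all $x_0,x_1,\lambda$,
$$g(x_\lambda)\le(1-\lambda)g(x_0)+\lambda g(x_1)+\lambda(1-\lambda)E(x_1-x_0).$$
A bivariate function $\psi$ is *jointly $E$-convex* iff, for all $x_0,x_1,y_0,y_1,\lambda$,
$$\psi(x_\lambda,y_\lambda)\le(1-\lambda)\psi(x_0,y_0)+\lambda\psi(x_1,y_1)+\lambda(1-\lambda)E(x_1-x_0).$$
Both properties are preserved by translations, convex combinations, finite-valued suprema and the addition of convex functions.

**Lemma 2.1** *Let $\psi\le\chi$ be real-valued bivariate functions. Assume that $\psi$ is jointly $E_1$-convex and that each $-\chi(\cdot,y)$ is $E_2$-convex. Then there is a jointly $E_1$-convex function $\varphi_0$ such that $\psi\le\varphi_0\le\chi$ and each $-\varphi_0(\cdot,y)$ is $E_2$-convex.*

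*Proof* Let $\mathcal G_y$ be the set of real-valued functions $g\ge\psi(\cdot,y)$ such that $-g$ is $E_2$-convex. It contains $\chi(\cdot,y)$. Define $\varphi_0(\cdot,y)$ as the pointwise infimum of $\mathcal G_y$. Then $\psi\le\varphi_0\le\chi$ and $\varphi_0(\cdot,y)\in\mathcal G_y$.

Given $x_0,x_1,y_0,y_1,\lambda$, put $h=x_1-x_0$ and
$$g(x)=(1-\lambda)\varphi_0(x-\lambda h,y_0)+\lambda\varphi_0\big(x+(1-\lambda)h,y_1\big)+\lambda(1-\lambda)E_1(h).$$
The function $-g$ is $E_2$-convex. Since $\varphi_0\ge\psi$ and $\psi$ is jointly $E_1$-convex, we also have $g\ge\psi(\cdot,y_\lambda)$. Hence $g\in\mathcal G_{y_\lambda}$, so $\varphi_0(x_\lambda,y_\lambda)\le g(x_\lambda)$. This is the required inequality. □

All our kernels will come from the next proposition.

**Proposition 2.1** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous. Let $a,b,\vartheta:\mathbb R^n\to\mathbb R$ vanish at $0$ and be $o(\|h\|)$ as $h\to0$. Assume that $\vartheta$ is strictly convex and that $\vartheta(h)/\|h\|\to+\infty$ as $\|h\|\to\infty$. Assume also that $-a$ is $E_1$-convex, $b$ is $E_2$-convex, $-\vartheta$ is $E_3$-convex, and*
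$$\langle T(w)-T(z),x-z\rangle+a(x-w)\ge b(x-z),\qquad\forall x,z,w\in\mathbb R^n.\tag{2}$$
*Then $T$ has a kernel such that, for all $K$ and $p$, the function $f_{K,p}$ is finite and $(E_2+E_3)$-convex on $\mathbb R^n$, and $-f_{K,p}$ is $E_1$-convex.*

*Proof* Set
$$\psi(x,y)=\sup_{w}\big\{\langle T(w),y-x\rangle-a(x-w)\big\},\qquad \chi(x,y)=\langle T(y),y-x\rangle-b(x-y).$$
Inequality (2) with $z=y$ says that $\psi\le\chi$. Each term in the supremum is jointly $E_1$-convex, and each $-\chi(\cdot,y)$ is $E_2$-convex. Take $\varphi_0$ from Lemma 2.1 and define
$$\varphi(x,y)=\varphi_0(x,y)+\vartheta(x-y).$$
Then $\varphi$ is jointly $E_1$-convex, each $-\varphi(\cdot,y)$ is $(E_2+E_3)$-convex, and (B1) holds.

Choosing $w=x$ in $\psi$ gives
$$\langle T(x),y-x\rangle\le\varphi_0(x,y)\le\langle T(y),y-x\rangle-b(x-y).$$
Since $T$ is continuous, $\varphi(x,x)=0$ and $\varphi(x,\cdot)$ is differentiable at $x$ with gradient $T(x)$. Thus $\varphi$ is a kernel.

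The left inequality and the growth of $\vartheta$ make (1) finite. As a supremum of $(E_2+E_3)$-convex functions, $f_{K,p}$ is $(E_2+E_3)$-convex. Finally, $-f_{K,p}$ is the infimum over $y\in K$ of a jointly $E_1$-convex function. Since $K$ is convex, it is $E_1$-convex. □

We can now prove the main result. Its first part assumes regularity only on feasible sets, while its second part provides regularity everywhere.

**Theorem 2.1** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$, $M>0$ and $m<M$.*

(i) *If $T$ has an $(m,M)$-regular kernel, then $T$ is single-valued and*
$$\operatorname{Lip}\Big(I-\frac1M T\Big)^2\le1-\frac mM.\tag{3}$$

(ii) *If $T$ is single-valued and (3) is strict, then $T$ has a kernel for which every $f_{K,p}$ has curvature in $[m,M]$ on $\mathbb R^n$.*

*Proof* For $u=w-z$ and any vector $u^*$, completing the square gives
$$\min_x\Big\{\langle u^*,x-z\rangle+\frac M2\|x-w\|^2-\frac m2\|x-z\|^2\Big\}=\frac M2\|u\|^2-\frac{\|Mu-u^*\|^2}{2(M-m)}.$$
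Take $u^*=T(w)-T(z)$. It follows that, for single-valued $T$, condition (3) is equivalent to (2) with $a=\frac M2\|\cdot\|^2$ and $b=\frac m2\|\cdot\|^2$.

(ii) Choose $\beta>0$ so small that $m'=m+2\beta<M$ and (3) holds with $m'$ in place of $m$. Apply Proposition 2.1 with
$$a=E_1=\tfrac M2\|\cdot\|^2,\qquad b=-E_2=\tfrac{m'}2\|\cdot\|^2,\qquad \vartheta=E_3=\beta\|\cdot\|^2.$$
Since $E_2+E_3=-\frac m2\|\cdot\|^2$, the conclusion follows.

(i) Let $\varphi$ be an $(m,M)$-regular kernel. By (B2), $T$ has nonempty compact convex values.

*Step 1: a lower bound.* Put $F_p=f_{\mathbb R^n,p}$. By biconjugation,
$$\varphi(x,y)=\sup_p\{\langle p,y-x\rangle-F_p(x)\},$$
so $\varphi$ is jointly $\frac M2\|\cdot\|^2$-convex.

Let $w^*\in T(w)$. Then $F_{w^*}\ge0$ and $F_{w^*}(w)=0$. The convex function $\frac M2\|\cdot-w\|^2-F_{w^*}$ vanishes at $w$ and is at most $\frac M2\|\cdot-w\|^2$. Its only subgradient at $w$ is therefore $0$, so it is nonnegative. This means that
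$$\varphi(x,y)\ge\langle w^*,y-x\rangle-\frac M2\|x-w\|^2,\qquad\forall x,y.\tag{4}$$

*Step 2: derivatives in the first variable.* Fix $z$, and set $g_z=-\varphi(\cdot,z)$ and $\ell(e)=\min_{z^*\in T(z)}\langle z^*,e\rangle$. For $t>0$, the point $(z+te,z)$ is the midpoint of $(z+2te,z+2te)$ and $(z,z-2te)$. Step 1, with $w=z$ in (4), gives
$$-t\ell(e)-\frac M2t^2\|e\|^2\le\varphi(z+te,z)\le\frac12\varphi(z,z-2te)+\frac M2t^2\|e\|^2.$$
By (B2), $\varphi(z,z-2te)/(2t)\to-\ell(e)$ as $t\downarrow0$. Hence $g_z(z+te)/t\to\ell(e)$.

*Step 3: an upper bound.* Let $K$ be a segment or a triangle with vertex $z$. Choose $v$ such that $\langle v,y-z\rangle<0$ for all $y\in K\setminus\{z\}$. As $s\to+\infty$,
$$f_{K,sv}(x)+s\langle v,x-z\rangle=\max_{y\in K}\{s\langle v,y-z\rangle-\varphi(x,y)\}\longrightarrow g_z(x),$$
because the maximizers tend to $z$. Consequently $g_z-\frac m2\|\cdot\|^2$ is convex on $K$.

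Apply this to the triangle with vertices $z$, $z+e_1$, $z+e_2$, where $e_1,e_2$ are linearly independent. The midpoint inequality for $z+te_1$ and $z+te_2$, together with Step 2, yields
$$\ell(e_1+e_2)\le\ell(e_1)+\ell(e_2).$$
Since $n\ge2$ and $\ell$ is continuous, this extends to $e_2=-e_1$. Thus $\ell(e)+\ell(-e)\ge0$ for all $e$, which forces $T(z)$ to be a singleton.

Convexity on the segment $[z,x]$ and Step 2 now give
$$-\varphi(x,z)\ge\langle T(z),x-z\rangle+\frac m2\|x-z\|^2.\tag{5}$$
Adding (4), with $y=z$, to (5) gives (2) with the quadratic functions $a$ and $b$ above. This proves (3). □

*Example 2.1* When equality holds in (3), a regular kernel may or may not exist. For $T=0$ and $m=0$, inequalities (4) and (5) force $\varphi=0$, which violates (B1).

On the other hand, let $T$ be affine with invertible linear part $A$, and assume (3). With $a=\frac M2\|\cdot\|^2$, the function $\psi$ of Proposition 2.1 is
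$$\psi(x,y)=\langle T(x),y-x\rangle+\frac1{2M}\|A^\top(y-x)\|^2.$$
Its Hessian in $x$ is $M(I-A/M)(I-A/M)^\top-MI\preceq-mI$, so $\psi$ is itself an $(m,M)$-regular kernel. For these operators, Fukushima's function with the matrix $AA^\top/M$ is thus optimal among all kernels.

*Example 2.2* Let $T(x)_i=2x_i+|x_i|-1$ and $K=\mathbb R^n$. The kernel $\langle T(x),y-x\rangle+\beta\|y-x\|^2$ used in [1] gives the gap function $\|T(x)\|^2/(4\beta)$. For every $\beta>0$, this function has a concave kink along $x_i=0$. Yet $\operatorname{Lip}(I-T/2)=1/2$, so another kernel gives curvature in $[m,2]$ for any prescribed $m<3/2$.

Theorem 2.1 links the conditioning of gap functions to the *forward step* $I-\tau T$ of the projection method. For single-valued $T$, put
$$q(T):=\inf_{\tau>0}\operatorname{Lip}(I-\tau T).$$

**Corollary 2.1** *An operator $T$ has an $(m,M)$-regular kernel for some $0<m<M$ if and only if it is single-valued, Lipschitz and strongly monotone. In that case, the infimum of the ratios $M/m$ over all such kernels and bounds is*
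$$\frac1{1-q(T)^2}.$$

*Proof* If $\operatorname{Lip}(I-\tau T)=q'<1$, then $T$ is Lipschitz and $(1-q')/\tau$-strongly monotone. Conversely, if $T$ is $L$-Lipschitz and $\langle T(w)-T(z),w-z\rangle\ge\mu\|w-z\|^2$ for all $w,z$, then
$$\operatorname{Lip}(I-\tau T)^2\le1-2\tau\mu+\tau^2L^2.\tag{6}$$
So $q(T)<1$ exactly when $T$ is Lipschitz and strongly monotone. Theorem 2.1(i) gives $q(T)^2\le1-m/M$. Theorem 2.1(ii) applies with $M=1/\tau$ and any $m<M(1-q'^2)$, and we may let $q'$ tend to $q(T)$. □

**Corollary 2.2** *Let $L>0$ and $-L\le\mu\le L$. Let $T$ be $L$-Lipschitz, with $\langle T(w)-T(z),w-z\rangle\ge\mu\|w-z\|^2$ for all $w,z$. If $M>0$ and*
$$m<2\mu-L^2/M,$$
*then $T$ has a kernel whose gap functions all have curvature in $[m,M]$ on $\mathbb R^n$. For the planar operator $R=\mu I+\sqrt{L^2-\mu^2}\,J$, no $(m,M)$-regular kernel exists when $m>2\mu-L^2/M$. In particular, one can obtain:*

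(a) *$M$-Lipschitz gradients for any $M>(1+\sqrt2)L$, without monotonicity;*

(b) *$M$-Lipschitz gradients for any $M>L$, if $T$ is monotone;*

(c) *curvature in $[m,L^2/\mu]$ for any $m<\mu$, if $\mu>0$.*

*The constants $(1+\sqrt2)L$ and $L$, and the limiting condition number $(L/\mu)^2$, cannot be lowered.*

*Proof* Use Theorem 2.1 and (6) with $\tau=1/M$, noting that (6) is an equality for $R$. For (a), take $\mu=-L$ and $m=-M$. For (b), take $\mu=0$ and $m=-M$. For (c), take $M=L^2/\mu$, and note that $q(R)^2=1-\mu^2/L^2$. □

## 3 Gap Functions for Non-Lipschitz Operators

A *modulus* is a continuous, concave, increasing, unbounded function $\omega$ on $[0,\infty[$ with $\omega(0)=0$. It is subadditive, and $\omega(r)/r$ is nonincreasing. A map $U$ *has modulus $\omega$* iff $\|U(x)-U(y)\|\le\omega(\|x-y\|)$ for all $x,y$. Every uniformly continuous map on $\mathbb R^n$ has a modulus. We set
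$$\Omega(h)=\int_0^{\|h\|}\omega(r)\,dr,\qquad E_\omega(h)=\|h\|\,\omega(\|h\|).$$
The function $\Omega$ is strictly convex and superlinear, and $\Omega\le E_\omega\le2\Omega$. The following facts are standard; we include proofs to fix the constants.

**Lemma 3.1** *Let $g:\mathbb R^n\to\mathbb R$ and $c>0$.*

(i) *If $\nabla g$ has modulus $c\omega$, then $g$ and $-g$ are $cE_\omega$-convex.*

(ii) *If $g$ and $-g$ are $cE_\omega$-convex, then $g$ is differentiable and $\nabla g$ has modulus $6c\omega$.*

(iii) *The map $\nabla\Omega$ has modulus $3\omega$.*

*Proof* (i) With $h=x_1-x_0$, the quantity $(1-\lambda)g(x_0)+\lambda g(x_1)-g(x_\lambda)$ equals
$$\lambda(1-\lambda)\int_0^1\big\langle\nabla g\big(x_\lambda+s(1-\lambda)h\big)-\nabla g(x_0+s\lambda h),h\big\rangle\,ds,$$
and the two arguments of $\nabla g$ are at distance at most $\|h\|$.

(ii) For $s>0$ and $0<\lambda\le1$, the quotients $D(s)=(g(x+sh)-g(x))/s$ satisfy
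$$|D(\lambda s)-D(s)|\le c\|h\|\,\omega(s\|h\|).$$
Hence the directional derivative $g'(x;h)$ exists, and
$$|g(x+h)-g(x)-g'(x;h)|\le cE_\omega(h).$$
Apply the hypothesis to $x+sh_0$ and $x+sh_1$, divide by $s$, and let $s\downarrow0$. This shows that $g'(x;\cdot)$ is linear, so $g$ is differentiable. For $\|h\|=\|k\|=r$, three applications of the last estimate give
$$|\langle\nabla g(x+h)-\nabla g(x),k\rangle|\le c\big(E_\omega(h)+E_\omega(k)+E_\omega(h+k)\big)\le6cr\omega(r).$$

(iii) Let $r=\|h\|\ge r'=\|h'\|$ and $\delta=\|h-h'\|>0$. If $r'\le\delta$, then $\|\nabla\Omega(h)-\nabla\Omega(h')\|\le\omega(2\delta)+\omega(\delta)\le3\omega(\delta)$. Otherwise,
$$\|\nabla\Omega(h)-\nabla\Omega(h')\|\le\omega(r)-\omega(r')+\omega(r')\frac{2\delta}{r'}\le3\omega(\delta).\qquad\square$$

**Theorem 3.1** *Let $\omega$ be a modulus.*

(i) *If $T:\mathbb R^n\to\mathbb R^n$ has modulus $\omega$, then it has a kernel for which every $f_{K,p}$ is differentiable on $\mathbb R^n$, with gradient of modulus $90\,\omega$.*

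(ii) *Suppose that $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has a kernel for which every $f_{K,p}$ is finite and differentiable on $\mathbb R^n$, with gradient of modulus $\omega$. Then $T$ is single-valued and has modulus $5\omega$.*

*Proof* (i) Put $r=\|x-z\|$ and $s=\|x-w\|$. Since $r\omega(s)\le r\omega(r)+s\omega(s)$,
$$\langle T(w)-T(z),x-z\rangle\ge-r\big(\omega(r)+\omega(s)\big)\ge-4\Omega(x-z)-2\Omega(x-w).$$
Thus (2) holds with $a=2\Omega$ and $b=-4\Omega$. Take $\vartheta=\Omega$. By Lemma 3.1(i) and (iii), Proposition 2.1 applies with $E_1=6E_\omega$, $E_2=12E_\omega$ and $E_3=3E_\omega$. Both $f_{K,p}$ and $-f_{K,p}$ are then $15E_\omega$-convex, and Lemma 3.1(ii) concludes.

(ii) Let $w^*\in T(w)$. The function $f_{\mathbb R^n,w^*}$ attains its minimum $0$ at $w$, so it is at most $\Omega(\cdot-w)$. For $g_z=f_{\{z\},0}=-\varphi(\cdot,z)$, this gives
$$g_z(x)-\langle w^*,x-z\rangle\le\Omega(x-w).\tag{7}$$
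Taking $z=w$ shows that $w^*=\nabla g_w(w)$. Hence $T$ is single-valued, and
$$g_z(x)\ge\langle T(z),x-z\rangle-\Omega(x-z).$$
Together with (7), this yields
$$\langle T(z)-T(w),x-z\rangle\le\Omega(x-z)+\Omega(x-w).$$
Maximizing the left side over $\|x-z\|=r:=\|z-w\|$, we get $r\|T(z)-T(w)\|\le r\omega(r)+2r\omega(2r)\le5r\omega(r)$. □

For Lipschitz, strongly monotone operators, convexity of the gap functions affects only the constants. In the Hölder scale it affects the exponent. For $0<\alpha\le1$, let $\omega_\alpha(r)=r^\alpha+r$, and let $\Omega_\alpha$ be the corresponding function $\Omega$.

**Theorem 3.2** *Let $0<\alpha<1$ and $\gamma=\alpha/(2-\alpha)$.*

(i) *Let $T:\mathbb R^n\to\mathbb R^n$ be $\mu$-strongly monotone, $\mu>0$, with modulus $L\omega_\alpha$. Then $T$ has a kernel for which every $f_{K,p}$ is $\frac\mu4$-strongly convex on $\mathbb R^n$ and has a gradient of modulus $c\,\omega_\gamma$. The constant $c$ depends only on $\alpha,\mu,L$.*

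(ii) *There is an operator on $\mathbb R^2$ satisfying the assumptions of* (i) *with the following property. For all $c>0$ and $\gamma'\in\,]\gamma,1]$, it has no kernel whose gap functions $f_{K,p}$ are all convex on $\mathbb R^2$ with gradients of modulus $c\,\omega_{\gamma'}$.*

*Proof* (i) Put $u=w-z$ and $h=x-w$. The exponents $2/\alpha$ and $1+\gamma$ are conjugate. Young's inequality therefore provides $c_0=c_0(\alpha,\mu,L)$ such that
$$L\big(\|u\|^\alpha+\|u\|\big)\|h\|+\frac\mu2\|h\|^2\le\frac\mu2\|u\|^2+c_0\Omega_\gamma(h).$$
By strong monotonicity,
$$\langle T(w)-T(z),u+h\rangle+c_0\Omega_\gamma(h)\ge\frac\mu2\big(\|u\|^2+\|h\|^2\big)\ge\frac\mu4\|u+h\|^2.$$
This is (2) with $a=c_0\Omega_\gamma$ and $b=\frac\mu4\|\cdot\|^2$. Apply Proposition 2.1 with $\vartheta=\frac\mu8\|\cdot\|^2$. Each $f_{K,p}$ is $\frac\mu4$-strongly convex, and $-f_{K,p}$ is $3c_0E_{\omega_\gamma}$-convex. Lemma 3.1(ii) gives the result with $c=18c_0$.

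(ii) We first construct a bounded monotone field that is a rotation near the origin. Choose smooth functions $\eta,\zeta$ on $[0,\infty[$ such that:

* $\eta=1$ on $[0,2]$ and $\eta=0$ on $[3,\infty[$;
* $\zeta=0$ on $[0,1]$, $\zeta''>0$ on $]1,4[$, and $\zeta''=0$ on $[4,\infty[$.

Set
$$V(x)=\eta(\|x\|)Jx+\kappa\,\nabla\big(\zeta(\|\cdot\|)\big)(x).$$
The Jacobian of the first term is skew-symmetric outside the annulus $2\le\|x\|\le3$. The Hessian of $\zeta(\|\cdot\|)$ is positive semidefinite everywhere and positive definite on that annulus. Thus $V$ is monotone for large $\kappa$, which we fix. Moreover, $V=J$ on the unit ball, and for some $c_1$,
$$\|V(x)\|\le c_1,\qquad\|\nabla V(x)\|\le\frac{c_1}{1+\|x\|}.$$

Fix a unit vector $e$. For $k\ge1$, put $r_k=2^{-k}$, $z_k=Je/k$ and $w_k=z_k+r_ke$, and define
$$T(x)=x+\sum_{k\ge1}r_k^\alpha\,V\Big(\frac{x-z_k}{r_k}\Big).$$
This operator is $1$-strongly monotone. Over a distance $\delta$, the $k$th term varies by at most $2c_1\min\{r_k^\alpha,r_k^{\alpha-1}\delta\}$. Splitting the sum according to whether $r_k\le\delta$ bounds it by a constant times $\delta^\alpha$. Hence $T$ has modulus $L\omega_\alpha$ for some $L$.

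For $j\ne k$, the segment $[z_k,w_k]$ lies at distance at least $1/(j(j+1))$ from $z_j$. On this segment, the $j$th term is therefore Lipschitz with constant $c_1j(j+1)r_j^\alpha$. These constants are summable, so
$$T(w_k)-T(z_k)=r_k^\alpha Je+\xi_k,\qquad\|\xi_k\|\le c_2r_k,\tag{8}$$
with $c_2$ independent of $k$.

Suppose that a kernel as in the statement exists. The proof of Theorem 3.1(ii) gives (7), with $c\,\Omega_{\gamma'}$ on the right, and $\nabla g_z(z)=T(z)$. Since $g_z$ is now convex, $g_z(x)\ge\langle T(z),x-z\rangle$, and hence
$$\langle T(z)-T(w),x-z\rangle\le c\,\Omega_{\gamma'}(x-w).$$
Take $z=z_k$, $w=w_k$ and $x=w_k-s_kJe$, where $s_k=(2c_2+1)r_k^{2-\alpha}$. For large $k$ we have $s_k\le r_k$, so by (8) the left side is at least
$$r_k^\alpha s_k-2c_2r_k^2=r_k^2.$$
The right side is $O\big(r_k^{(2-\alpha)(1+\gamma')}\big)$. This is $o(r_k^2)$ because $\gamma'>\gamma$, a contradiction. □

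The operator in (ii) thus has one kernel whose gap functions have gradients of modulus $c\,\omega_\alpha$, and another whose gap functions are strongly convex. No kernel has both properties.

## 4 Application to QVI and Generalized Nash Equilibrium Problems

Let $C$ be a matrix such that $\Lambda=I-C$ is invertible. We consider the moving sets
$$S_K(x)=Cx+K,$$
for which the feasible set $FP(S_K)=\Lambda^{-1}K$ is closed and convex.

**Theorem 4.1** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$, $M>0$ and $m<M$.*

(i) *Suppose that $T$ has a kernel for which every $f_{S_K,p}$ has curvature in $[m,M]$ on $FP(S_K)$. Then $T$ is single-valued and*
$$\operatorname{Lip}\Big(I-\frac1M\Lambda^\top T\Big)^2\le1-\frac mM.\tag{9}$$

(ii) *If $T$ is single-valued and (9) is strict, then $T$ has a kernel for which every $f_{S_K,p}$ has curvature in $[m,M]$ on $\mathbb R^n$.*

(iii) *If in* (ii) *one has $m>0$, then $QVI(T,S_K)$ has a unique solution $\bar x$, and $f=f_{S_K,0}$ satisfies*
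$$\frac m2\|x-\bar x\|^2\le f(x)-\langle\Lambda^\top T(\bar x),x-\bar x\rangle\le\frac M2\|x-\bar x\|^2,\qquad\forall x\in\mathbb R^n.$$
*In particular, $\|x-\bar x\|\le\sqrt{2f(x)/m}$ on $FP(S_K)$.*

*Proof* The formula
$$\tilde\varphi(x,z)=\varphi\big(x,x+\Lambda(z-x)\big)$$
defines a bijection between the kernels of $T$ and those of $\Lambda^\top T$. With $D=\Lambda^{-1}K$, we have $S_K(x)=x+\Lambda(D-x)$. Hence $QVI(T,S_K)$ has the same solutions as $VI(\Lambda^\top T,D)$, and $f_{S_K,p}$ is the gap function generated by $\tilde\varphi$ for the data $(D,\Lambda^\top p)$. These data range over all nonempty closed convex sets and all vectors. Parts (i) and (ii) follow from Theorem 2.1.

If $m>0$, the map $P_D\circ(I-\Lambda^\top T/M)$ is a contraction, and its fixed point $\bar x$ is the unique solution. Since $f\ge-\tilde\varphi(\cdot,\bar x)$, inequality (5) gives the lower estimate in (iii). As $f(\bar x)=0$, that estimate forces $\nabla f(\bar x)=\Lambda^\top T(\bar x)$, and the curvature bound gives the upper estimate. Finally, $\langle\Lambda^\top T(\bar x),x-\bar x\rangle\ge0$ on $D$. □

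*Remark 4.1* Let $T$ be $L$-Lipschitz and $\mu$-strongly monotone, and let $\|C\|<\mu/L$. Then $\Lambda^\top T$ is Lipschitz and $(\mu-L\|C\|)$-strongly monotone. The quasivariational inequality is therefore equivalent to the minimization of a smooth, strongly convex gap function over a convex set. The threshold $\mu/L$ is the one under which Nesterov and Scrimali [6] proved unique solvability. It is sharp here as well. For $R$ as in Corollary 2.2 with $0<\mu<L$, the matrix $C=\mu(R^{-1})^\top$ has norm $\mu/L$, while $\Lambda^\top R=R-\mu I$ is skew-symmetric and nonzero. Then (9) forces $m<0$.

We end with a generalized Nash equilibrium problem. Write $x=(x^1,\dots,x^N)$. Player $\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over
$$X_\nu(x^{-\nu})=K_\nu+\sum_{j\ne\nu}C_{\nu j}x^j,$$
where $K_\nu$ is nonempty, compact and convex. Let $K=\prod_\nu K_\nu$, and let $C$ be the block matrix $(C_{\nu j})$ with zero diagonal blocks. As before, assume that $\Lambda=I-C$ is invertible, and put $D=\Lambda^{-1}K$.

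**Proposition 4.1** *Assume that each $\theta_\nu$ is continuously differentiable on $\mathbb R^n$ and pseudoconvex in $x^\nu$. Put $T=(\nabla_{x^\nu}\theta_\nu)_\nu$. Then the game has a gap function on $D$, of the form (1), that is continuously differentiable on $\mathbb R^n$.*

*If moreover $\Lambda^\top T$ is $L$-Lipschitz and $\mu$-strongly monotone on $D$, with $0<\mu\le L$, then for each $m<\mu$ this gap function can be chosen with curvature in $[m,L^2/\mu]$.*

*Proof* By pseudoconvexity, the equilibria are the solutions of $QVI(T,S_K)$, hence of $VI(\Lambda^\top T,D)$. The latter problem depends only on the values of the operator on $D$. Since $D$ is compact, the extension $(\Lambda^\top T)\circ P_D$ is uniformly continuous. Theorem 3.1(i) and the change of kernel in the proof of Theorem 4.1 give the first assertion.

For the second, let $M=L^2/\mu$ and $U=I-\Lambda^\top T/M$. By the computation in (6), $U$ is $\sqrt{1-\mu/M}$-Lipschitz on $D$. The operator $M(I-U\circ P_D)$ agrees with $\Lambda^\top T$ on $D$ and satisfies (3) strictly. Apply Theorem 2.1(ii) and the same change of kernel. □

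## 5 Conclusions

The freedom left by the axioms of [1] can be measured. Apart from the case of equality, one Lipschitz constant of the forward step decides which curvature bounds a kernel can give for all constraint sets and right-hand sides. Under strong monotonicity and Lipschitz continuity, it also gives the best condition number. For less regular operators a full derivative can still be gained, and convexity has a sharp cost in the Hölder exponent.

Our necessary conditions use all the perturbations $T-p$, and we do not know the exact answer when only the constraint set varies. It would also be useful to treat constraint maps beyond linearly moving sets, and to identify nonlinear operators whose optimal kernels are cheap to evaluate.
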